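\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bF}{\boldsymbol{F}}
\newcommand{\bL}{\boldsymbol{L}}
\newcommand{\bchi}{\boldsymbol{\chi}}
\newcommand{\bdelta}{\boldsymbol{\delta}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tp}{\mathrm{T}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\newtheorem{thm}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{Example}[thm]{Example}
\numberwithin{equation}{section}

\begin{document}
\begin{frontmatter}

\title{Sharp perturbation thresholds for time-varying nonlinear switching systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dai, Huang and Xiao proved that a bounded upper-triangular switching system with a negative Liao-type exponent $-\omega$ remains exponentially stable under perturbations $\|F(t,x)\|\le L\|x\|$ with $L$ small. For diagonal systems they allow $L<\omega e^{-2\gamma T}$, where $\gamma$ is the oscillation of the diagonal and $T$ bounds the averaging intervals. We study how large $L$ can be. For bounded systems with nonnegative off-diagonal entries, diagonal systems included, we show that for every $L>0$ a weighted Liao-type exponent equals the largest Lyapunov exponent produced by perturbations of size $L$. We then consider the best threshold that depends only on the data of their theorem. In the diagonal case we determine it within an absolute factor, for all dimensions and all parameters, and show that the best replacement for $e^{-2\gamma T}$ is exactly $(\gamma T/2)/\sinh(\gamma T/2)$. In the triangular case we give an explicit threshold with the optimal exponential rate in $T$. Outside an intermediate range of $\omega/\gamma$, it is optimal within a factor depending only on the dimension.
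\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec1}

Fix an integer $d\ge2$ and write $\R_+=(0,+\infty)$. The symbol $\|\cdot\|$ stands for the Euclidean norm and for the matrix norm it induces, and $\one=(1,\dotsc,1)^\tp$. Inequalities between vectors or matrices are entrywise. A matrix is \emph{Metzler} if its off-diagonal entries are nonnegative.

Let $\mathcal I$ be an index set, finite or not. For $i\in\mathcal I$ let $A_i(t)\in\R^{d\times d}$ and $F_i(t,x)\in\R^d$ be continuous, with
\[
\|A_i(t)\|\le\alpha\quad\textrm{and}\quad\|F_i(t,x)\|\le\bL(t)\|x\|\qquad\forall(t,x)\in\R_+\times\R^d,
\]
where the constant $\alpha$ and the bounded function $\bL(t)$ do not depend on $i$. We say that $\bF=(F_i)$ has \emph{size at most $L$} if $\bL(t)\le L$ for all large $t$. A switching law $u\colon\R_+\to\mathcal I$ is constant on intervals $(\tau_{n-1},\tau_n]$, where $0=\tau_0<\tau_1<\dotsb$ and $\tau_n\to+\infty$. It generates the system $(\bA,\bF)_u$:
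\begin{equation}\label{sys}
\dot x(t)=A(t)x(t)+F_{u(t)}(t,x(t)),\qquad A(t):=A_{u(t)}(t),
\end{equation}
whose linear part is denoted by $\bA_u$. We call \eqref{sys} \emph{globally exponentially stable} if there are $C,\lambda>0$ such that every solution satisfies $\|x(t)\|\le Ce^{-\lambda t}\|x(0)\|$ for $t\ge0$. Our subject is the \emph{stability radius}
\[
r(\bA_u)=\sup\{L>0\mid (\bA,\bF)_u\textrm{ is globally exponentially stable for every $\bF$ of size at most $L$}\},
\]
with $\sup\emptyset=0$.

Extending \cite{DHX10}, Dai, Huang and Xiao \cite[Theorem~3.1]{DHX} proved that $r(\bA_u)>0$ if the matrices are upper triangular and have a Liao-type exponent $-\omega<0$. For diagonal matrices they obtained
\begin{equation}\label{old}
r(\bA_u)\ge\omega e^{-2\gamma T},
\end{equation}
where $\gamma$ is the oscillation of the diagonal entries and $T$ bounds the intervals over which they are averaged. Dai \cite{Dai} applied this kind of criterion to systems with solvable linear parts.

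The limit $L\to0$ is well understood. It is governed by Vinograd's central exponent, which Vinograd showed to be attainable for diagonal systems \cite[\S13]{BVGN} and Millionshchikov \cite{Mil} for all systems. The Gronwall argument of that theory already improves \eqref{old} to $\omega e^{-\gamma T/2}$, because an incomplete averaging interval costs a factor of at most $e^{\gamma T/4}$. For perturbations of a fixed size, Hinrichsen, Ilchmann and Pritchard \cite{HIP} gave lower bounds for stability radii of time-varying systems, using Riccati equations and scalar changes of variables. Surkov \cite{Sur} studied exact bounds for exponents of two-dimensional systems; we have not compared his formulas with the case $d=2$ of ours. For \emph{time-invariant} positive systems, stability radii are known exactly and diagonal scalings are lossless \cite{SH,TL,CS}. Diagonal Lyapunov functions for time-varying positive systems appear in \cite{KR}.

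We prove the following results, in every dimension.
\begin{enumerate}
\item[(i)] If $A(t)$ is Metzler, a weighted Liao-type exponent $\bchi_L(\bA_u)$ is exactly the largest Lyapunov exponent under perturbations of size at most $L$. This gives a necessary and sufficient criterion, and extends Vinograd's attainability theorem from $L\to0$ to every $L>0$.
\item[(ii)] The factor $e^{-2\gamma T}$ in \eqref{old} can be replaced by $(\gamma T/2)/\sinh(\gamma T/2)$, and by no larger factor independent of $\omega$.
\item[(iii)] The best threshold for diagonal systems, as a function of $\omega,\gamma,T$ and $d$, is given within an absolute factor by an explicit formula. For triangular systems we get an explicit threshold with the exact exponential rate in $T$. It is optimal within a factor depending only on $d$ if $\omega\le(1-1/d)^2\gamma$ or $\omega\ge2\gamma$.
\end{enumerate}

Three ideas in the proofs are borrowed. Forming diagonal weights from the quotient of an adjoint solution and a solution is standard for positive systems; cf.~\cite{TL,KR}. Joining extremal pieces by short steering intervals is a positive variant of the rotation method of \cite{Mil}. The scaling that reduces triangular systems to diagonal ones is classical and is used in \cite{DHX}.

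Section~\ref{sec2} defines the exponents. Section~\ref{sec3} proves (i), (ii) and (iii) as Theorems~\ref{thmA}, \ref{thmB} and \ref{thmC}. Section~\ref{sec4} compares the bounds and records what remains open.

\section{The weighted Liao-type exponents}\label{sec2}

We first recall the exponent of \cite{DHX}. Suppose that $\tau_n-\tau_{n-1}\le T_*$ for all $n$, and let $n_0=0,n_1,n_2,\dotsc$ be integers with $1\le n_s-n_{s-1}\le\varDelta$. The \emph{blocks} $I_s=[\tau_{n_{s-1}},\tau_{n_s}]$ then have length at most $T:=\varDelta T_*$. Write $a_j(t)$ for the $j$th diagonal entry of $A(t)$. The \emph{Liao-type exponent} of an upper-triangular system is
\[
\bchi_*^+(\bA_u)=\limsup_{s\to+\infty}\frac1{\tau_{n_s}}\sum_{k=1}^sM(I_k),\qquad\textrm{where }M(I)=\max_{1\le j\le d}\int_Ia_j(t)\,dt.
\]
This number does not involve the size of the perturbation. The next one does, and it requires neither triangularity nor a bound on the dwell times.

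\begin{defn}\label{def}
Let $L\ge0$. For a locally absolutely continuous function $h=(h_1,\dotsc,h_d)$ put $H=\diag(e^{h_1},\dotsc,e^{h_d})$, and let $q_h(t)$ be the largest eigenvalue of the symmetric matrix
\[
Q_h=\tfrac12\bigl(HAH^{-1}+H^{-1}A^\tp H\bigr)+\diag\bigl(\dot h_j+L\cosh2h_j\bigr)_{j=1}^d.
\]
The \emph{weighted Liao-type exponent of level $L$} is
\begin{equation}\label{chiL}
\bchi_L(\bA_u)=\inf_h\,\limsup_{t\to+\infty}\frac1t\int_0^tq_h(s)\,ds,
\end{equation}
where $h$ ranges over the bounded, locally absolutely continuous functions $[0,+\infty)\to\R^d$.
\end{defn}

For a diagonal system,
\begin{equation}\label{qdiag}
q_h=\max_{1\le j\le d}\bigl\{a_j+\dot h_j+L\cosh2h_j\bigr\},
\end{equation}
so \eqref{chiL} is a convex minimization problem. If $L=0$ and $h$ must vanish at both ends of a block $I$, the least value of $\int_Iq_h$ is $M(I)$; a minimizer is given in the proof of Theorem~\ref{thmB}. Thus \eqref{chiL} deforms the Liao-type exponent by charging the price $L\cosh2h_j$ for the averaging.

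\begin{Example}\label{ex1}
As in \cite[Example~2.2]{DHX}, let $A_0=\diag(1,-2)$ and $A_1=\diag(-2,1)$ act alternately for unit times, starting with $A_0$. Blocks of length $2$ give $\bchi_*^+=-1/2$. Let $h_1=-h_2$ be the sawtooth function defined by $h_1(0)=3/4$ and $\dot h_1=-1/2-a_1$. Then $q_h=-1/2+L\cosh2h_1$, and hence
\[
\bchi_L(\bA_u)\le-\tfrac12+\tfrac23L\sinh\tfrac32 .
\]
\end{Example}

Finally we name the best constant in \cite[Theorem~3.1]{DHX}. Given $\omega>0$, $\gamma\ge0$, $\beta\ge0$ and $T=\varDelta T_*$, consider all upper-triangular systems $\bA_u$ in $\R^d$, with blocks as above, such that
\begin{equation}\label{class}
\bchi_*^+(\bA_u)\le-\omega,\qquad\sup_{j,t}a_j(t)-\inf_{j,t}a_j(t)\le\gamma,\qquad\sup_t\|N(t)\|\le\beta .
\end{equation}
Here $N(t)$ is the strictly upper-triangular part of $A(t)$. We let $\bdelta_d(\omega,\gamma,\beta,T)$ be the infimum of $r(\bA_u)$ over these systems. The diagonal case is $\beta=0$. All estimates below hold for every factorization $T=\varDelta T_*$.

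\section{Sharp criteria of global exponential stability}\label{sec3}

We begin with an individual system.

\begin{thm}\label{thmA}
Let $L>0$, and let $\bA_u$ be any system as in Section~\ref{sec1}.
\begin{enumerate}
\item[(1)] If $\lambda>\bchi_L(\bA_u)$ and $\bF$ has size at most $L$, then there is $C$ such that $\|x(t)\|\le Ce^{\lambda t}\|x(0)\|$ for all solutions of $(\bA,\bF)_u$ and all $t\ge0$.
\item[(2)] Suppose that $A(t)$ is Metzler for all $t$. Then the infimum in \eqref{chiL} is attained. Moreover, there is a continuous matrix function $B(t)$ with $\|B(t)\|\le L$ such that some solution of $\dot x=(A(t)+B(t))x$ satisfies
\[
\limsup_{t\to+\infty}\frac1t\log\|x(t)\|=\bchi_L(\bA_u).
\]
\end{enumerate}
Consequently, in the Metzler case, $(\bA,\bF)_u$ is globally exponentially stable for every $\bF$ of size at most $L$ if and only if $\bchi_L(\bA_u)<0$, and $r(\bA_u)=\sup\{L>0\mid\bchi_L(\bA_u)<0\}$.
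\end{thm}

\begin{proof}
\emph{Step 1: a Lyapunov function.} Let $x$ be absolutely continuous on $I=[a,b]$, with
\begin{equation}\label{incl}
\|\dot x-Ax\|\le L\|x\|\quad\textrm{a.e.}
\end{equation}
Put $f=\dot x-Ax$ and $y=Hx$. Then
\[
\langle Hf,y\rangle\le L\|H^{-1}y\|\,\|Hy\|\le\frac L2\bigl(\|H^{-1}y\|^2+\|Hy\|^2\bigr)=L\sum_jy_j^2\cosh2h_j .
\]
Therefore $\frac12\frac d{dt}\|y\|^2\le\langle Q_hy,y\rangle\le q_h\|y\|^2$, and
\begin{equation}\label{lyap}
\|H(b)x(b)\|\le\exp\Bigl(\int_Iq_h\Bigr)\|H(a)x(a)\|.
\end{equation}
Solutions of \eqref{sys} satisfy \eqref{incl} after a fixed time, and Gronwall's inequality controls them before that time. Since $h$ is bounded in \eqref{chiL}, statement (1) follows.

\emph{Step 2: duality on a compact interval.} From now on $A$ is Metzler. Let $R_L(I)$ be the supremum of $\|x(b)\|/\|x(a)\|$ over all $x$ satisfying \eqref{incl} with $x(a)\ne0$. We claim that
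\begin{equation}\label{dual}
\log R_L(I)=\inf\Bigl\{\int_Iq_h\Bigm|h(a)=h(b)=0\Bigr\},
\end{equation}
and that the infimum is unchanged if we require $|h_j|\le h_*$, where $h_*>0$ is defined by $\cosh2h_*=1+2(\alpha+1)/L$. The inequality ``$\le$'' is \eqref{lyap}.

Let $\mathcal B$ be the convex set of measurable matrix functions on $I$ whose Frobenius norm is at most $L$ a.e. Let $X_B(t,s)$ be the transition matrix of $A+B$. A nonzero solution of \eqref{incl} solves $\dot x=(A+B)x$ with $B=fx^\tp/\|x\|^2\in\mathcal B$, and conversely every $B\in\mathcal B$ yields solutions of \eqref{incl}. Hence
\begin{equation}\label{max}
R:=R_L(I)=\max\bigl\{\langle z,X_B(b,a)y\rangle\bigm|B\in\mathcal B,\ \|y\|=\|z\|=1\bigr\}.
\end{equation}
The maximum exists because $\mathcal B$ is weakly compact in $L^2$ and $B\mapsto X_B(b,a)$ is weakly sequentially continuous on $\mathcal B$, by the Arzel\`a--Ascoli theorem and the integral equation for $X_B$. Since $A$ is Metzler, $|X_B|\le X_{|B|}$ entrywise. So we may take a maximizer with $B,y,z\ge0$.

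Assume first that the off-diagonal entries of $A$ are bounded below by a positive constant, and that $\|A\|\le\alpha+1$. Then $X=X_B(b,a)$ has positive entries. Maximality gives $Xy=Rz$ and $X^\tp z=Ry$, so $y$ and $z$ have positive entries. So do
\[
x(t)=X_B(t,a)y\quad\textrm{and}\quad p(t)=X_B(b,t)^\tp z .
\]
Differentiating along the segment from $B$ to any $\widetilde B\in\mathcal B$ gives $\int_I\langle p,(\widetilde B-B)x\rangle\le0$. Take $\widetilde B=Lpx^\tp/(\|p\|\|x\|)$. The equality case of the Cauchy--Schwarz inequality then forces $B=\widetilde B$ a.e. With $\psi=\|x\|/\|p\|$, this means
\[
\dot x=Ax+L\psi p,\qquad\dot p=-A^\tp p-L\psi^{-1}x .
\]
Define $h_j=\frac12\log(\psi p_j/x_j)$. Since $p(a)=Rx(a)$ and $x(b)=Rp(b)$, we have $h(a)=h(b)=0$, $\psi(a)=1/R$ and $\psi(b)=R$. Differentiation yields
\begin{equation}\label{key}
\dot h_j+L\cosh2h_j+\frac12\left(\frac{(Ax)_j}{x_j}+\frac{(A^\tp p)_j}{p_j}\right)=\frac{\dot\psi}{2\psi}\qquad(1\le j\le d).
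\end{equation}
For the positive vector $v=Hx=\psi H^{-1}p$, this says $Q_hv=\frac{\dot\psi}{2\psi}v$. The matrix $Q_h$ is symmetric and Metzler, so by the Perron--Frobenius theorem an eigenvalue with a positive eigenvector is the largest one. Thus $q_h=\dot\psi/(2\psi)$, and $\int_Iq_h=\log R$.

The right side of \eqref{key} is at most $\alpha+1+L$. Each quotient in the parentheses is at least $a_j\ge-\alpha-1$. Hence $\dot h_j\le L(\cosh2h_*-\cosh2h_j)$, which is negative wherever $|h_j|>h_*$. So $h_j$ cannot rise above $h_*$ from $h_j(a)=0$, and it cannot return to $h_j(b)=0$ from below $-h_*$. This proves $|h_j|\le h_*$.

For a general Metzler $A$, apply this to $A+\eta\one\one^\tp$ with $0<\eta\le1/d$. Adding $\eta\one\one^\tp$ can only increase $q_h$, again by the Perron--Frobenius theorem. It changes $R_L(I)$ by $O(\eta)$, by \eqref{max} and Gronwall's inequality. Letting $\eta\to0$ proves the claim.

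\emph{Step 3: passage to the half-line.} Put $t_k=k^2$, $R_k=R_L([t_{k-1},t_k])$ and
\[
\Lambda=\limsup_{n\to\infty}\frac1{t_n}\sum_{k=1}^n\log R_k .
\]
Note that $|\log R_k|\le(\alpha+L)(t_k-t_{k-1})$. By Step 2 there is an $h$ with $|h_j|\le h_*$, $h(t_k)=0$ and $\int_{t_{k-1}}^{t_k}q_h\le\log R_k+1$ for all $k$. Since $q_h\ge a_1+\dot h_1$, we have $\int_t^{t_n}q_h\ge-2n\alpha-2h_*$ for $t_{n-1}\le t\le t_n$. For such $t$ it follows that $\int_0^tq_h\le\sum_{k\le n}\log R_k+O(n)$. Therefore
\begin{equation}\label{up}
\bchi_L(\bA_u)\le\limsup_{t\to+\infty}\frac1t\int_0^tq_h\le\Lambda .
\end{equation}

We now construct $B$ and a nonnegative solution $x$ inductively, starting from $x(0)=\one$. On $[t_{k-1},t_{k-1}+1]$ take $B=(L/d)\one\one^\tp$. As $A\ge-\alpha\,\mathrm{Id}$, this gives
\[
x(t_{k-1}+1)\ge e^{-\alpha}(L/d)\|x(t_{k-1})\|\,\one .
\]
On $[t_{k-1}+1,t_k]$ take a nonnegative maximizer in \eqref{max}. Its transition matrix $X$ is nonnegative, so $\|X\one\|\ge\|X\|\ge e^{-\alpha-L}R_k$. Thus
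\[
\|x(t_k)\|\ge KR_k\|x(t_{k-1})\|,\qquad K=e^{-2\alpha-L}L/d .
\]
Before going to the next interval, cut $B$ off near $t_{k-1}$ and $t_k$ and mollify it. This keeps $B\ge0$ and $\|B\|\le L$, and the change can be made so small in $L^1$ that the last inequality holds with $K/2$. The resulting $B$ is continuous on $[0,+\infty)$. Since $n/t_n\to0$, the Lyapunov exponent of $x$ is at least $\Lambda$. By (1) it is at most $\bchi_L(\bA_u)$. So equality holds throughout \eqref{up}, which proves (2).

The final assertion follows from (1), and from (2) with $F_i(t,x)=B(t)x$.
\end{proof}

For an arbitrary $A$, replacing the off-diagonal entries by their moduli can only increase $q_h$. So Theorem~\ref{thmA} also gives the exact worst exponent among triangular systems with a prescribed diagonal and prescribed moduli above it.

We turn to thresholds that use only the data \eqref{class}. Two observations will be used repeatedly.
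\begin{enumerate}
\item[(S)] Suppose that $\bchi_*^+(\bA_u)\le-\omega$, and that $\log R_L(I_s)\le M(I_s)+\omega'|I_s|$ for all $s$, with a fixed $\omega'<\omega$. Then $(\bA,\bF)_u$ is globally exponentially stable for every $\bF$ of size at most $L$. To see this, multiply the block estimates, and use Gronwall's inequality on an initial interval and on the last incomplete block.
\item[(U)] Let $A(t)$ be piecewise constant, upper triangular and periodic, with period a multiple of $T$. Suppose that it obeys the bounds $\gamma,\beta$ in \eqref{class}, and that $M([(s-1)T,sT])=-\omega T$ for all $s$. If $B$ is a constant matrix and the monodromy matrix of $A+B$ has spectral radius at least $1$, then $\bdelta_d(\omega,\gamma,\beta,T)\le\|B\|$.
\end{enumerate}
To prove (U), replace $B$ by $B+\varepsilon\,\mathrm{Id}$ with $\varepsilon>0$, so that the spectral radius exceeds $1$. This persists if we mollify $A$ slightly and subtract a small multiple of the identity to restore $M\le-\omega T$. The result is a single continuous subsystem satisfying \eqref{class} with $\tau_n=nT_*$ and $n_s=s\varDelta$. Now let $\varepsilon\to0$.

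We also use the Dyson expansion
\begin{equation}\label{dyson}
X_B(1,0)=X_0(1,0)+\sum_{k\ge1}\int_{0<t_1<\dotsb<t_k<1}X_0(1,t_k)B(t_k)X_0(t_k,t_{k-1})\dotsm B(t_1)X_0(t_1,0)\,dt_1\dotsm dt_k .
\end{equation}
All its terms are nonnegative when $A$ is diagonal and $B\ge0$. Below, $P$ is the cyclic permutation matrix with $Pe_j=e_{j-1}$, indices being read modulo $d$.

\begin{thm}\label{thmB}
Let $S=\sinh(\gamma T/2)/(\gamma T/2)$, with $S=1$ if $\gamma=0$. For all $d\ge2$, $\omega>0$, $\gamma\ge0$ and $T>0$,
\[
\frac{\omega}{S}\le\bdelta_d(\omega,\gamma,0,T)\le\frac{e^{\omega T}-1}{TS}.
\]
In particular, $1/S$ is the largest number $c$ such that $\bdelta_d(\omega,\gamma,0,T)\ge c\,\omega$ for all $\omega>0$.
\end{thm}

\begin{proof}
After rescaling time we may assume $T=1$. Consider a block, translated to $I=[0,s]$ with $s\le1$. We have $\int_Ia_j\le M(I)\le\int_I\max_ia_i$. So some convex combination $\tilde a_j$ of $a_j$ and $\max_ia_i$ has integral $M(I)$, and $\tilde a_j\ge a_j$. Put
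\[
g_j(t)=\int_0^t\tilde a_j,\qquad g=\tfrac12\bigl(\max_jg_j+\min_jg_j\bigr),\qquad h_j=g-g_j .
\]
Each difference $g_i-g_j$ is $\gamma$-Lipschitz and vanishes at $0$ and $s$. Hence $|2h_j(t)|\le\gamma\min\{t,s-t\}$. Also $a_j+\dot h_j\le\dot g$ and $g(s)=M(I)$. By \eqref{qdiag} and \eqref{lyap},
\[
\log R_L(I)\le M(I)+L\int_0^s\cosh\bigl(\gamma\min\{t,s-t\}\bigr)\,dt\le M(I)+LSs .
\]
The lower bound now follows from (S).

For the upper bound it is enough to treat $d=2$, since further coordinates can be given the constant coefficient $-\omega$. Let $A=-\omega\,\mathrm{Id}\pm\frac\gamma2\diag(1,-1)$, with the plus sign on $(0,\frac12]$ and the minus sign on $(\frac12,1]$. Extend it by $A(t+1)=PA(t)P$, and take $B=LP$. The first two terms of \eqref{dyson} give
\begin{equation}\label{two}
X:=X_B(1,0)\ge e^{-\omega}\begin{bmatrix}1&LS_-\\LS_+&1\end{bmatrix},\qquad S_\pm=\int_0^1e^{\pm\gamma\min\{t,1-t\}}\,dt .
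\end{equation}
The monodromy matrix is $(PX)^2$. By \eqref{two}, $PX$ dominates a nonnegative symmetric matrix whose Rayleigh quotient at $\one$ is $e^{-\omega}(1+LS)$, because $S_++S_-=2S$. So (U) applies with $L=(e^\omega-1)/S$.

The last assertion follows on letting $\omega\to0$.
\end{proof}

When $\omega T$ is large, the best threshold is far from linear in $\omega$, and it can depend on the dimension. To describe it, put
\begin{equation}\label{theta}
E_n=\left(\frac{e^{\gamma T/n}}{1+\gamma T/n^2}\right)^{n-1},\qquad
\theta_k=\frac kT\left(\frac{e^{\omega T}-1}{E_{\min\{k+1,d\}}}\right)^{1/k},\qquad
\Theta=\min_{k\ge1}\theta_k .
\end{equation}
Here $E_n\ge1$, and the minimum exists because $\theta_k\to\infty$. For $\ell>0$ put also
\[
f_\beta(\ell)=\ell\min\{1,\ell/\beta\}^{d-1}\quad(\beta>0),\qquad f_0(\ell)=\ell .
\]

\begin{thm}\label{thmC}
Let $d\ge2$, $\omega>0$, $\gamma\ge0$, $\beta\ge0$ and $T>0$.
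\begin{enumerate}
\item[(1)] In the diagonal case, $\Theta/250\le\bdelta_d(\omega,\gamma,0,T)\le28\,\Theta$.
\item[(2)] In the triangular case, $\bdelta_d(\omega,\gamma,\beta,T)\ge f_\beta(\Theta/500)$. If $\omega\le(1-1/d)^2\gamma$ or $\omega\ge2\gamma$, then also $\bdelta_d(\omega,\gamma,\beta,T)\le f_\beta(14\,\Theta)$.
\item[(3)] For all fixed $d,\omega,\gamma,\beta$,
\[
\lim_{T\to+\infty}-\frac1T\log\bdelta_d(\omega,\gamma,\beta,T)=
\begin{cases}\kappa&\textrm{if }\beta=0,\\ d\kappa&\textrm{if }\beta>0,\end{cases}
\qquad
\kappa=\max\left\{0,\ \max_{1\le k<d}\Bigl(\frac{\gamma}{k+1}-\frac{\omega}{k}\Bigr)\right\}.
\]
\end{enumerate}
\end{thm}

\begin{proof}
Until the last step we rescale time so that $T=1$. Steps 1--3 prove the lower bounds, and Steps 4 and 5 the upper bounds.

\emph{Step 1: growth over a unit interval.} Let $A$ be diagonal on $[0,1]$, with entries in an interval of length $\gamma$, and write $M=M([0,1])$. We show that
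\begin{equation}\label{series}
R_L([0,1])\le e^M\Bigl(1+\sum_{k\ge1}\frac{(45L)^k}{k!}E_{\min\{k+1,d\}}\Bigr).
\end{equation}
This is clear if $\gamma=0$. Otherwise, after adding a constant multiple of the identity to $A$, we may assume $a_j=\gamma b_j$ with $0\le b_j\le1$.

Fix $k\ge1$ and put $n=\min\{k+1,d\}$. Let $\Sigma$ be the simplex of positive vectors $\xi=(\xi_0,\dotsc,\xi_k)$ with sum $1$. We give it the Lebesgue measure in any $k$ of the coordinates, so that $|\Sigma|=1/k!$. Each $\xi$ cuts $[0,1]$ into consecutive open intervals $J_0,\dotsc,J_k$ of lengths $\xi_0,\dotsc,\xi_k$. A \emph{path over $\xi$} is a function $\pi$ with values in $\{1,\dotsc,d\}$ that is constant on each $J_i$. Put $G(\pi)=\int_0^1a_{\pi(t)}(t)\,dt$. Since $\|X_0(t,s)\|=\max_j\exp\int_s^ta_j$, the $k$th term of \eqref{dyson} has norm at most $L^kZ_k$, where
\[
Z_k=\int_\Sigma\ \max_{\pi\textrm{ over }\xi}e^{G(\pi)}\,d\xi .
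\]

Define the \emph{defect} $\mu(\pi)$ by
\[
G(\pi)=M+\gamma-\gamma\,\frac{1+\mu(\pi)}n ,
\]
and let $o_j(\pi)$ be the measure of $\{\pi=j\}$. The time spent at $j$ contributes at most $M$ to $G(\pi)$, and the remaining time contributes at most $\gamma(1-o_j(\pi))$. Hence
\begin{equation}\label{occ}
o_j(\pi)\le\frac{1+\mu(\pi)}n\qquad\textrm{for all }j .
\end{equation}
A path takes at most $n$ values, so $\mu(\pi)\ge0$. For $\mu>0$ let $U_\mu\subset\Sigma$ be the set of those $\xi$ that carry a path of defect at most $\mu$. Step 2 will show that
\begin{equation}\label{vol}
k!\,|U_\mu|\le9^k(8\mu)^{n-1}.
\end{equation}
Using this, together with $k!\,|U_\mu|\le1$ and $(n-1)!\le(n/2)^{n-1}$, we get
\[
Z_k=e^{M+\gamma(n-1)/n}\int_0^\infty\frac\gamma ne^{-\gamma\mu/n}|U_\mu|\,d\mu
\le e^{M+\gamma(n-1)/n}\,\frac{9^k}{k!}\min\Bigl\{1,\frac{4n^2}\gamma\Bigr\}^{n-1}.
\]
Now $\min\{1,4/y\}\le5/(1+y)$ for $y>0$, and $n-1\le k$. So $Z_k\le e^M45^kE_n/k!$, which gives \eqref{series}.

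\emph{Step 2: proof of \eqref{vol}.} Suppose first that $n=k+1$. For $\xi\in U_\mu$, the numbers $(1+\mu)/n-\xi_i$ are nonnegative by \eqref{occ}, and their sum is $\mu$. Hence $k!\,|U_\mu|\le\mu^k$.

Now let $n=d\le k$. We may assume that $8\mu<1$ and $U_\mu\ne\emptyset$. We first show that paths of small defect are close to one another. Put $c_j=\sum_ib_i+d-1-d\,b_j$. Since $dM\ge\gamma\int_0^1\sum_ib_i$, we have $\mu(\pi)\ge\int_0^1c_{\pi(t)}(t)\,dt$. Furthermore,
\[
c_j\ge(d-1)(1-b_j)\ge0,\qquad c_j+c_{j'}\ge2+(d-2)(2-b_j-b_{j'})\ge2\quad(j\ne j').
\]
So any two paths of defect at most $\mu$ differ on a set of measure at most $\mu$.

Fix one such path $\pi^*$, with intervals $J_0^*,\dotsc,J_k^*$ and values $j_0^*,\dotsc,j_k^*$. Let $\xi\in U_\mu$, and let $\pi$ be a path over $\xi$ of defect at most $\mu$. For each $i$ choose $\varphi(i)$ such that $J_i$ meets $J^*_{\varphi(i)}$. Whenever possible, choose it so that $j^*_{\varphi(i)}$ is the value of $\pi$ on $J_i$. The map $\varphi$ is nondecreasing, so there are at most $\binom{2k+1}{k}\le4^k$ possibilities for it.

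Let $\pi'$ be the path over $\xi$ with value $j^*_{\varphi(i)}$ on $J_i$. It agrees with $\pi^*$ wherever $\pi$ does, hence outside a set of measure at most $\mu$. Combining this with \eqref{occ} for $\pi^*$ gives $\sum_j(o_j(\pi')-1/d)_+\le2\mu$. The numbers $o_j(\pi')-1/d$ have sum zero. So, if $\pi'$ takes $m$ distinct values,
\begin{equation}\label{near}
\sum_j\bigl|o_j(\pi')-1/d\bigr|\le4\mu\qquad\textrm{and}\qquad d-m\le2\mu d .
\end{equation}

Fix $\varphi$. This fixes $m$, and $o_j(\pi')$ becomes the sum of those $\xi_i$ for which $j^*_{\varphi(i)}=j$. Select one coordinate $\xi_i$ from each of the $m$ nonempty sums, and eliminate one selected coordinate by $\sum_i\xi_i=1$. The $k+1-m$ unselected coordinates lie in a simplex of volume $1/(k+1-m)!$. Once they are fixed, \eqref{near} confines the remaining $m-1$ coordinates to an $\ell^1$-ball of radius $4\mu$, whose volume is $(8\mu)^{m-1}/(m-1)!$. The contribution of $\varphi$ to $k!\,|U_\mu|$ is therefore at most
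\[
\binom{k}{m-1}(8\mu)^{m-1}\le2^k(8\mu)^{d-1}(8\mu)^{-2\mu d}\le2^ke^{d/(4e)}(8\mu)^{d-1},
\]
where we used $y^{-y}\le e^{1/e}$. Since $d\le k$ and $e^{1/(4e)}<9/8$, summing over $\varphi$ proves \eqref{vol}.

\emph{Step 3: the lower bounds.} Take $L=\Theta/250$. By \eqref{theta}, $E_{\min\{k+1,d\}}\le(e^\omega-1)(k/\Theta)^k$. As $k^k\le e^kk!$ and $45e<125$, the expression in parentheses in \eqref{series} is at most
\[
e^{\omega'}:=1+(e^\omega-1)\sum_{k\ge1}\Bigl(\frac{45e}{250}\Bigr)^k<e^\omega .
\]
Thus $\log R_L(I)\le M(I)+\omega'$ on blocks of length $1$.

On a shorter block $I=[0,s]$, apply this estimate to the coefficients $\tilde a_j(t)=a_j(st)$, $0\le t\le1$, for which $M$ equals $M(I)/s$. Given a weight $\tilde h$ for this stretched system, vanishing at $0$ and $1$, put $h(t)=s\tilde h(t/s)$. Since $s\le1$, formula \eqref{qdiag} gives $q_h(t)\le\tilde q_{\tilde h}(t/s)$, where $\tilde q$ refers to the stretched system. By the duality \eqref{dual},
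\[
\log R_L(I)\le s\bigl(M(I)/s+\omega'\bigr)=M(I)+\omega's .
\]
By (S), a diagonal system satisfying \eqref{class} tolerates every perturbation of size at most $\Theta/250$.

Now let $\beta>0$. Put $\ell=\Theta/500$, $\eta=\min\{1,\ell/\beta\}$ and $D_z=\diag(z,z^2,\dotsc,z^d)$. The matrix $D_z^{-1}N(t)D_z$ is a polynomial in $z\in\mathbb C$. It vanishes at $z=0$ and has norm at most $\beta$ for $|z|=1$. By the Schwarz lemma, $\|D_\eta^{-1}N(t)D_\eta\|\le\eta\beta\le\ell$. If $\bF$ has size at most $f_\beta(\ell)=\ell\eta^{d-1}$, then $D_\eta^{-1}F_i(t,D_\eta y)$ has size at most $\ell$. So $y=D_\eta^{-1}x$ solves a diagonal system with a perturbation of size at most $2\ell=\Theta/250$. This proves the lower bound in (2).

\emph{Step 4: unstable systems.} Call $\ell>0$ \emph{destabilizing} if the hypotheses of (U) hold with some diagonal $A$ and with $B=\ell P$. In that case
\begin{equation}\label{destab}
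\bdelta_d(\omega,\gamma,\beta,1)\le f_\beta(\ell)\qquad\textrm{for all }\beta\ge0 .
\end{equation}
For $\beta\le\ell$ this is (U) itself. For $\beta>\ell$, conjugate by $D_z$ with $z=\beta/\ell$. The matrix $D_z^{-1}(\ell P)D_z$ has superdiagonal entries $\beta$ and the entry $f_\beta(\ell)$ in position $(d,1)$. Apply (U) with the superdiagonal as $N$ and the corner entry as the perturbation.

We establish three facts.
\begin{enumerate}
\item[(a)] The number $\omega$ is destabilizing.
\item[(b)] If $\omega\ge\log2$, then $14\theta_k$ is destabilizing for $k<d$, and $\bdelta_d(\omega,\gamma,0,1)\le28\theta_k$ for $k\ge d$.
\item[(c)] If $\omega\le\log2$, then $\Theta=\theta_1$, and $14\theta_1$ is destabilizing.
\end{enumerate}
For (a), take $A=-\omega\,\mathrm{Id}$.

For (b), put $n=\min\{k+1,d\}$, $m=n-1$, $\ell=14\theta_k$ and
\[
w=\frac1{2(n+\gamma/n)},\qquad\sigma=\frac{1-w}n,\qquad W_i=[i\sigma,(i+1)\sigma+w]\quad(0\le i\le m).
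\]
Then $w\le\sigma$, and the windows $W_i$ cover $[0,1]$. Fix a starting coordinate $j$, and let $a_*=-\omega-\gamma(\sigma+w)$. For $0\le i\le m$, give the coordinate $j-i$ the coefficient $a_*+\gamma$ on $W_i$. In all other cases let the coefficient be $a_*$. Then $M([0,1])=-\omega$.

In the $m$th term of \eqref{dyson} with $B=\ell P$, restrict each $t_i$ to the overlap $[i\sigma,i\sigma+w]$. This shows that the $(j-m,j)$ entry of $X_B(1,0)$ is at least
\begin{equation}\label{relay}
(\ell w)^me^{a_*+\gamma}=e^{-\omega}E_n\Bigl(\frac{\ell e^{-\gamma w/n}}{2n}\Bigr)^m\ge e^{-\omega}E_n\Bigl(\frac{\ell}{7m}\Bigr)^m,
\end{equation}
because $\gamma w/n\le1/2$, $n\le2m$ and $4\sqrt e<7$. If $k<d$, then $m=k$, and the right side of \eqref{relay} equals $2^k(1-e^{-\omega})\ge1$. If $k\ge d$, use instead $B=\ell(P+\mathrm{Id})$, which has norm $28\theta_k$. This multiplies the entry by $e^\ell\ge(\ell/(7k))^{k-m}$, so the entry is again at least $e^{-\omega}E_n(\ell/(7k))^k\ge1$.

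Repeat the construction on the next block with starting coordinate $j-m$, and so on. The resulting system has period $d$. Its monodromy matrix is nonnegative and has $(j,j)$ entry at least $1$. This proves (b).

For (c), let $k\ge2$ and $n=\min\{k+1,d\}$. Then $E_n^{1/k}\le2E_2$. This is clear for $n=2$, and for $n\ge3$ we have $E_n^{1/k}\le e^{\gamma/3}\le2E_2$. Since $e^\omega-1\le1$, it follows that $\theta_k\ge2(e^\omega-1)/(2E_2)=\theta_1$.

Split the $d$ arrows $j\to j-1$ into three classes, possibly empty, so that no two arrows of one class share an endpoint. Write $P=P_1+P_2+P_3$ accordingly. On the $s$th block, $s=1,2,3$, give the tail and the head of each arrow of class $s$ the first and the second coefficient of the system used in \eqref{two}. Give all other coordinates the coefficient $-\omega$, and continue with period $3$. For $B=\ell P$, the transition matrix of the $s$th block dominates $e^{-\omega}(\mathrm{Id}+\ell S_+P_s)$. The monodromy matrix thus dominates $e^{-3\omega}(\mathrm{Id}+\ell S_+P)$, whose spectral radius is $e^{-3\omega}(1+\ell S_+)$. The inequality $(1-e^{-y})/y\ge1/(1+y)$ gives $S_+\ge e^{\gamma/2}/(1+\gamma/2)\ge E_2/2$. For $\ell=14\theta_1$ we obtain $\ell S_+\ge7(e^\omega-1)\ge e^{3\omega}-1$, which proves (c).

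\emph{Step 5: the upper bounds.} Facts (b) and (c) give the upper bound in (1).

Suppose that $\omega\le(1-1/d)^2\gamma$. Then $E_d\ge\exp((1-1/d)^2\gamma)\ge e^\omega$, so $\theta_k$ increases for $k\ge d-1$. Hence $\Theta=\theta_k$ for some $k<d$, and $14\Theta$ is destabilizing by (b) or (c).

Suppose that $\omega\ge2\gamma$. Then $E_n\le e^{\omega/2}$, so $(e^\omega-1)/E_n\ge e^{\omega/2}-1\ge(\omega/(2k))^k$ for all $n$ and $k$. Hence the destabilizing number $\omega$ is at most $2\Theta$. In both cases \eqref{destab} gives the upper bound in (2).

\emph{Step 6: the exponential rate.} Return to general $T$, and put $\Theta'=\min\{\omega,\theta_1,\dotsc,\theta_{d-1}\}$. For $k\ge d$ we have $\theta_k\ge\theta_{d-1}$ if $e^{\omega T}-1\le E_d$, and $\theta_k\ge1/T$ otherwise. So for $\omega T\ge\log2$, Step 3 and facts (a) and (b) give
\[
f_\beta\bigl(\min\{\Theta',1/T\}/500\bigr)\le\bdelta_d(\omega,\gamma,\beta,T)\le f_\beta(14\Theta').
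\]
For $k<d$, formula \eqref{theta} shows that $-T^{-1}\log\theta_k\to\gamma/(k+1)-\omega/k$. Thus both arguments of $f_\beta$ stay bounded and have exponential decay rate $\kappa$. If $\beta>0$ and $\ell$ stays bounded, then $f_\beta(\ell)$ lies between two positive constant multiples of $\ell^d$. Since $f_0(\ell)=\ell$, statement (3) follows.
\end{proof}

The next example shows the size of the gain.

\begin{Example}\label{ex2}
For the system of Example~\ref{ex1} we have $\omega=1/2$, $\gamma=3$ and $T=2$. The bound \eqref{old} is $e^{-12}/2\approx3.1\cdot10^{-6}$, whereas Theorem~\ref{thmB} gives $3/(2\sinh3)>0.149$. Theorem~\ref{thmA} with the sawtooth weight gives $r(\bA_u)\ge3/(4\sinh\frac32)>0.352$.

In the other direction, take $F_i(t,x)=LPx$ and put $\nu=(9/4+L^2)^{1/2}$. The monodromy matrix is $e^{-1}$ times a matrix of determinant $1$ and trace $2+4(L\nu^{-1}\sinh\nu)^2$. Its spectral radius exceeds $1$ when $L\nu^{-1}\sinh\nu>\sinh\frac12$, which holds for $L=0.361$. Hence
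\[
0.352<r(\bA_u)\le0.361 .
\]
\end{Example}

\section{Concluding remarks}\label{sec4}

The results above strengthen \cite[Theorem~3.1]{DHX} in three ways.
\begin{enumerate}
\item[(1)] For Metzler systems, triangular or not and with arbitrary dwell times, the sufficient condition is replaced by one that is necessary and sufficient at every level $L>0$.
\item[(2)] For diagonal systems with $\gamma>0$, Theorem~\ref{thmB} exceeds the Gronwall threshold $\omega e^{-\gamma T/2}$ by the factor $\gamma T/(1-e^{-\gamma T})$. Theorem~\ref{thmC} exceeds it by a factor exponential in $T$, since $\kappa<\gamma/2$, and leaves only an absolute constant to be gained from the data \eqref{class}.
\item[(3)] For triangular systems the threshold is explicit, and allowing any nonzero coupling multiplies its exponential decay rate by exactly $d$.
\end{enumerate}

For $\omega\le\gamma/3$ one has $\kappa=\gamma/2-\omega$ in every dimension. As $\omega$ passes $\gamma k/(k+2)$ with $k+2\le d$, the $(k+1)$st term in $\kappa$ overtakes the $k$th, so the unstable systems of Step 4 use one more coordinate in each block. The rate $\kappa$ vanishes precisely when $\omega\ge(1-1/d)\gamma$.

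The numerical constants in Theorem~\ref{thmC} have not been optimized. For $\beta>0$ and $(1-1/d)^2\gamma<\omega<2\gamma$ we have determined the exponential rate of the threshold in $T$, but not its order of magnitude. For an individual system with negative off-diagonal entries, we have proved only that $\bchi_L(\bA_u)<0$ is sufficient.

\end{document}
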